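# Global Minima and Phase Transitions for Concave Penalized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCAD and MCP estimators are defined as minimizers of a nonconvex criterion. In logistic regression with $p\gg n$ the data are separable and these penalties are bounded, so the criterion may have no useful minimizer. We determine its global behavior for sparse models with independent Gaussian covariates. The minimum value converges to an explicit four-dimensional variational formula. Although the problem is NP-hard in the worst case, under a minimum signal condition a one-pass coordinate algorithm reaches this value to any fixed accuracy. The formula yields a sharp phase transition. Above a critical penalty level a bounded global minimizer exists, and below it every approximate minimizer diverges and has vanishing loss. We also obtain sharp thresholds for overfitting and for the oracle property of the global minimizer, with no side constraint and no restriction on the concavity. Finally, we show that the sparsest separating hyperplane uses $(H_P+o(1))\,n/\log(p/n)$ variables, where $H_P$ is the cross-entropy of the best probit approximation to the model.

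Keywords: global optimization, logistic regression, minimax concave penalty, $p\gg n$ models, phase transition, separation

## 1 Introduction

Concave penalties are a standard tool for selecting variables when their number $p$ exceeds the sample size $n$. The best known are the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li (2001)) and the minimax concave penalty (MCP) (Zhang (2010)). Both are constant for large coefficients, which removes the shrinkage bias of the Lasso.

Global minimization of such criteria is NP-hard, even approximately (Chen, Ye and Wang (2019)). In practice one computes local solutions by coordinate descent (Breheny and Huang (2011); Mazumder, Friedman and Hastie (2011)). For logistic regression, Jiang and Huang (2012) introduced majorization minimization by coordinate descent (MMCD). They used it to compute a solution surface, indexed by the penalty level $\lambda$ and the concavity parameter $\gamma$, that extends to small values of $\lambda$.

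This raises the question of what there is to compute. The logistic likelihood has no maximizer on separable data (Albert and Anderson (1984)), and data in general position with $p\ge n$ are always separable. A bounded penalty charges only a finite price for following a separating direction to infinity. In particular, descent alone does not give the bounded iterates that the convergence argument for MMCD needs. Without a penalty, the existence of the estimator has a sharp phase transition (Cover (1965); Candès and Sur (2020)). To our knowledge, no counterpart is known for concave penalties.

We prove such a transition by finding the limit of the global minimum. The lower bound rests on an inequality for Gaussian matrices in which the MCP appears as the exact price of a selected variable. The matching upper bound is algorithmic. Thus the global minimum value can be approximated efficiently in this model, including in regimes where the optimal models contain many spurious variables.

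Section 2 specifies the model and the penalties. Section 3 describes the algorithm, states the limit theorem and compares it with earlier work. Section 4 gives the phase diagram of the solution surface. Section 5 treats the sparsest separating hyperplane, and Section 6 concludes. All proofs are in the Appendix.

## 2 Concave Penalized Logistic Regression

Let $(y_i,x_i)$, $1\le i\le n$, be independent, with $y_i\in\{-1,1\}$, $x_i=(1,x_{i1},\dots,x_{ip})^T$ and
$$\Pr(y_i=1\mid x_i)=\pi(x_i^T\beta^*),\qquad \pi(u)=1/(1+e^{-u}).$$
Let $S=\{j\ge1:\beta_j^*\ne0\}$, $s=|S|$ and $L=\log(p/n)$. We write $\|\cdot\|$ for the Euclidean norm. Conditions (a) and (b) below are assumed throughout, and (c) only where stated.

(a) The $x_{ij}$, $j\geq1$, are independent $N(0,1)$. The intercept $\beta_0^*$ and the signal strength $r=\|\beta_S^*\|\ge0$ are fixed.

(b) $p/n\to\infty$ and $(s+\log n)\log p=o(n)$.

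(c) $n\min_{j\in S}\beta_j^{*2}/(s+\log p)\to\infty$, or $S$ is empty.

With $\varphi(u)=\log(1+e^{-u})$, the criterion is
$$Q(\beta)=\ell(\beta)+P(\beta),\qquad \ell(\beta)=\frac1n\sum_{i=1}^n\varphi(y_ix_i^T\beta),\qquad P(\beta)=\sum_{j=1}^p\rho(|\beta_j|).\tag{1}$$
The MCP equals $\lambda t-t^2/(2\gamma)$ for $0\le t\le\gamma\lambda$ and $\gamma\lambda^2/2$ for larger $t$. We fix $\gamma>0$ and allow any penalty $\rho(t)=\lambda^2\rho_1(t/\lambda)$, with $\rho_1$ concave and nondecreasing, such that
$$\rho_{\rm MCP}(t;\lambda,\gamma)\le\rho(t)\le\min(\lambda t,\gamma\lambda^2/2).\tag{2}$$
This class contains the MCP and the capped $\ell_1$ penalty. It also contains the SCAD with parameter $\gamma-1$. Indeed, that SCAD has the same height as the MCP, and the difference of their derivatives changes sign once, from positive to negative.

We index the penalty level by a constant $a>0$, through
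$$\gamma\lambda^2/2=aL/n.\tag{3}$$

The limits are expressed by scalar variables. Let $G\sim N(0,1)$, let $Y\in\{-1,1\}$ satisfy $\Pr(Y=1\mid G)=\pi(\beta_0^*+rG)$, and let $\xi\sim N(0,1)$ be independent of both. For $b\in\mathbb R^2$ put $\eta_b=Y(b_0+b_1G)$, and let $b^*=(\beta_0^*,r)$. With $\Phi$ the normal distribution function, define
$$H=E\varphi(\eta_{b^*}),\qquad H_P=\min_bE\{-\log\Phi(\eta_b)\},\qquad v=E\pi'(\beta_0^*+rG).$$
Here $H$ is the conditional entropy of the response, $H_P$ is the best probit cross-entropy, and $v\le1/4$ is the mean logistic weight. We have $H\le H_P\le\log2$. The first inequality is strict exactly when $r>0$, since a nonconstant logistic curve is not a probit curve.

For a function $\psi$, write $\psi_\theta(u)=\inf_d\{\psi(u+d)+d^2/(2\theta)\}$ for its Moreau envelope, with $\psi_0=\psi$. Define
$$F_\psi(b,\sigma,\theta)=\frac{a\theta}{2\gamma}-a\,E\log E_\xi\exp\{-\psi_\theta(\eta_b+\sigma\xi)/a\},\tag{4}$$
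where $E_\xi$ integrates over $\xi$ only, and
$$V(a)=\inf_{b\in\mathbb R^2,\ \sigma\ge0,\ \theta\ge0}F_\varphi(b,\sigma,\theta).\tag{5}$$

## 3 Global Minimization in One Pass

### 3.1 The Algorithm

The algorithm maintains the margins $m_i=y_ix_i^T\beta$ and works with disjoint groups of $\lfloor p/n\rfloor$ null variables. Its basic operation takes a direction $d\in\mathbb R^n$, an integer $k$ and a coefficient $t$.

*Add$(d,k,t)$.* Take $k$ groups that have not been used. In each, find the $j$ that maximizes $\sum_iy_ix_{ij}d_i$ and set $\beta_j=t$. Update the margins. If $d=0$, use any fixed direction.

Given $b\in\mathbb R^2$, $\sigma>0$, $\theta>0$ and an integer $J$, the steps are as follows.

1. Compute $\hat u_j=n^{-1}\sum_iy_ix_{ij}$ and $\hat S=\{j\geq1:|\hat u_j|>C\sqrt{\log p/n}\}$, with $C$ a large absolute constant. Set $\beta_0=b_0$, $\beta_{\hat S}=b_1\hat u_{\hat S}/\|\hat u_{\hat S}\|$, and all other coefficients to zero. If $\hat S$ is empty, set $\beta_1=b_1$ instead. Divide the remaining variables into groups.

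2. Put $\psi=\varphi_\theta/a$, $\tau=\sigma^2/J$ and $\Psi_j(u)=-\log E\exp\{-\psi(u+\sqrt{j\tau}\,\xi)\}$. For $j=J-1,\dots,0$, apply Add$(d,k,t)$ with
$$d_i=\arg\min_u\Big\{\Psi_j(m_i+u)+\frac{u^2}{2\tau}\Big\},\qquad k=\Big\lfloor\frac{\|d\|^2}{2L\tau}\Big\rfloor+1,\qquad t=\sqrt{\tau/k}.$$

3. Apply Add$(d,k,t)$ once more with
$$d_i=\arg\min_u\Big\{\varphi(m_i+u)+\frac{u^2}{2\theta}\Big\},\qquad k=\lceil Jn/L\rceil,\qquad t=\frac{\|d\|}{k\sqrt{2L}}.$$

The variables added in step 2 are paid for by the height of the penalty, and those added in step 3 by its slope at zero. After screening, each column is scored at most once. The cost is $O(np)$ arithmetic operations and $(J+1)n$ univariate convex minimizations.

### 3.2 The Limit of the Global Minimum

**Theorem 1.** *Let the penalty satisfy (2) and (3). Then*
$$\inf_{\beta\in\mathbb R^{p+1}}Q(\beta)\longrightarrow V(a)\quad\text{in probability}.$$
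*If (c) holds, then for every $\varepsilon>0$ there are constants $(b,\sigma,\theta,J)$ for which the output $\tilde\beta$ of the algorithm satisfies $\Pr\{Q(\tilde\beta)\le\inf Q+\varepsilon\}\to1$.*

Since $F_\varphi$ is continuous, the constants can be chosen by running the algorithm over a sufficiently large and fine grid and keeping the smallest value of $Q$. Any descent method started at $\tilde\beta$, such as MMCD, inherits the guarantee.

The lower bound rests on the following identity, valid for $t>0$:
$$n\rho_{\rm MCP}(t)=\mu L+\frac{nat^2}{2\gamma}\Big(\frac1\mu-\frac1a\Big),\qquad \mu=a\min\Big(1,\frac t{\gamma\lambda}\Big).\tag{6}$$
As $\mu$ ranges over $(0,a]$, the middle expression runs through the quadratic majorants of the penalty used by Fan and Li (2001) and Hunter and Li (2005). In our proof $\mu$ is a temperature. The first term is the entropy cost of selecting a variable at that temperature. The second is the bound, from the Gaussian logarithmic Sobolev inequality, on the gain from lowering the temperature from $a$ to $\mu$.

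### 3.3 Comparison with existing results

For least squares, Kim and Kwon (2012) and Zhang and Zhang (2012) gave sufficient conditions for good behavior of the global minimizer. For generalized linear models, Fan and Lv (2011) proved optimality over restricted families of sparse models when $p>n$. Fan, Xue and Zou (2014) studied a particular local solution. Loh and Wainwright (2015) controlled all stationary points under a side constraint and a bound on the concavity. These results allow more general designs than ours, but require the penalty to dominate the noise. Fan and Zhou (2016) found the best spurious fit for small models, where the likelihood is nearly quadratic. Theorem 1 covers models of all sizes.

Several of our tools come from other fields. The operation Add is the encoding step of Venkataramanan, Sarkar and Tatikonda (2014) for sparse regression codes under squared error. The directions in step 2 discretize the entropy-minimizing drift of Föllmer (1985). Stochastic control guides related algorithms in Montanari (2019) and Montanari and Zhou (2024). The ordered temperatures in our lower bound are in the spirit of Derrida (1985) and Guerra (2003). What is new here is that these two approaches give matching bounds for every penalty in (2).

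## 4 Phase Diagram of the Solution Surface

### 4.1 Existence and overfitting

Call a random sequence $\tilde\beta$ an *approximate minimizer* if $Q(\tilde\beta)\le\inf Q+o_P(1)$. We show in the Appendix that $V(a)\le\min(H,aH_P)$. The first value is achieved by the true model, and the second by following the sparsest separating direction to infinity. Define
$$a_c=\sup\{a:V(a)=aH_P\},\qquad a_*=\max(1,\gamma v).$$

**Theorem 2.** *Let the penalty satisfy (2) and (3). Then $0<a_c\le H/H_P\le a_*$, and the following hold.*

*(i) If $a<a_c$, every approximate minimizer satisfies $\ell(\tilde\beta)\to0$ and $\|\tilde\beta\|\to\infty$ in probability. In particular, the probability that a given ball contains a global minimizer tends to zero.*

*(ii) If $a>a_c$, there is a constant $R$ such that, with probability tending to one, $Q$ has a global minimizer and all global minimizers have norm at most $R$.*

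*(iii) If $a<a_*$, there is $\delta>0$ such that every approximate minimizer, with probability tending to one, has $\ell(\tilde\beta)\le H-\delta$ and selects at least $\delta n/L$ null variables.*

*(iv) If $a>a_*$, every approximate minimizer satisfies $\|\tilde\beta-\beta^*\|\to0$, $\ell(\tilde\beta)\to H$ and $P(\tilde\beta)\to0$ in probability.*

The surface therefore has a degenerate phase $a<a_c$, a phase $a_c<a<a_*$ in which the estimator exists but overfits, and a consistent phase $a>a_*$. The middle phase is nonempty whenever $r>0$. If $r=0$ and $\gamma v\le1$, then $V(1)=H=H_P$ by Lemma 6, so $a_c=a_*=1$. In that case the estimator passes directly from consistency to divergence.

### 4.2 The oracle property

Let $\beta^o$ be the maximum likelihood estimator that uses only the intercept and the variables in $S$. Exact selection is governed by the same constant $a_*$, with $\log p$ in place of $L$.

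**Theorem 3.** *Assume (2) and (c), and let $\gamma\lambda^2/2=c\log p/n$ for a constant $c>0$. Each of the following holds with probability tending to one.*

*(i) If $c>\max(1,\gamma v)$, then $\beta^o$ is the unique global minimizer of $Q$ over $\mathbb R^{p+1}$.*

*(ii) If $\gamma v<c<1$, then $\beta^o$ is a strict local minimizer but not a global minimizer.*

*(iii) If $c<\gamma v$, then $\beta^o$ is not a local minimizer.*

Jiang and Huang (2012) require $\gamma>1/M$ for the MCP, where $M=1/4$ bounds the logistic weights, so that their coordinate updates have positive denominators. Theorem 3 gives this boundary a statistical meaning. Consider the signal-independent choices $\lambda=(1+\delta)\sqrt{2M\log p/n}$, for which $c=(1+\delta)^2\gamma M$. They make $\beta^o$ the global minimizer for every $\delta>0$ if and only if $\gamma\ge1/M$.

For smaller $\lambda$, case (ii) can occur within their range of $\gamma$. Their simulation has $r^2=18.72$, for which $v\le1/(r\sqrt{2\pi})<0.1$. At that signal strength, case (ii) is nonempty for every $4<\gamma\le10$. There, exact global optimization would discard the oracle solution.

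## 5 Further example: the sparsest separating hyperplane

Let $k_n$ be the smallest number of nonzero slopes in a vector $\beta$ with $y_ix_i^T\beta>0$ for all $i$. In the worst case this number is hard to approximate (Amaldi and Kann (1998)). For random labels, a related capacity was studied by the replica method (Bouten, Engel, Komoda and Serneels (1990)).

**Theorem 4.** *We have $k_nL/n\to H_P$ in probability. If (c) holds, then for every $\varepsilon>0$ a one-pass algorithm finds a separating vector with at most $(1+\varepsilon)k_n$ nonzero slopes, with probability at least $1-\varepsilon$ for large $n$.*

For fair coin labels, $k_n\sim n/\log_2(p/n)$. When $r>0$, the constant is strictly larger than the entropy $H$ that a counting argument would suggest. The reason is that a combination of null covariates is Gaussian, so its sign follows a probit law.

## 6 Concluding Remarks

For independent Gaussian covariates, the global problem behind SCAD and MCP logistic regression has an explicit asymptotic solution. Its value and its phase boundaries depend on the penalty only through the slope at zero and the height.

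Three limitations should be noted. In the degenerate phase we prove that no bounded minimizer exists, but we do not decide whether the infimum is attained at a point of diverging norm. The algorithm approximates the minimum value and need not return the support of an exact minimizer. Finally, correlated designs and the regime in which $p/n$ stays bounded remain open.

## 7 Appendix

Lemmas 1–4 give the lower bound and Lemma 5 analyzes the algorithm. The theorems are then proved in order. We abbreviate "with probability tending to one" as "w.h.p.".

We begin with a reduction. Rotate the coordinates in $S$ so that the first of them is $G_i=x_{iS}^T\beta_S^*/r$. If $r=0$, take $G_i=x_{i1}$. Multiply each of the other $p-1$ covariates by $y_i$, and call the resulting matrix $Z$. It is standard Gaussian and independent of $(G_i,y_i)_{i\le n}$.

In these coordinates $\beta$ becomes $(b,w)\in\mathbb R^2\times\mathbb R^{p-1}$. The norm is unchanged, and the margins are $\eta_{b,i}+(Zw)_i$, where $\eta_{b,i}=y_i(b_0+b_1G_i)$. The sum $P(w)=\sum_j\rho(|w_j|)$ differs from $P(\beta)$ by at most $(s+1)aL/n=o(1)$, uniformly in $\beta$.

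For $f:\mathbb R^n\to\mathbb R$ and $g\sim N(0,I_n)$, put
$$T_{\mu,\tau}f(x)=-\mu\log E\exp\{-f(x+\sqrt\tau g)/\mu\}.$$
This operation does not increase Lipschitz constants, and $T_{\mu,\tau}T_{\mu,\tau'}=T_{\mu,\tau+\tau'}$.

**Lemma 1.** *If $f$ is $K$-Lipschitz and $0<\mu\le a$, then*
$$T_{\mu,\tau}f\ge T_{a,\tau}f-\frac{\tau K^2}2\Big(\frac1\mu-\frac1a\Big).$$

*Proof.* This is Herbst's argument (Ledoux (2001), Chapter 5). The Gaussian logarithmic Sobolev inequality states that ${\rm Ent}(e^U)\le\frac12E(\|\nabla U\|^2e^U)$ for Lipschitz $U(g)$. Apply it to $U=-uf(x+\sqrt\tau g)$. The derivative of $u^{-1}\log Ee^U$ in $u$ equals ${\rm Ent}(e^U)/(u^2Ee^U)$, which is at most $\tau K^2/2$. Integrate from $1/a$ to $1/\mu$. □

**Lemma 2.** *Let $Z$ be an $n\times q$ standard Gaussian matrix, let $f$ be $K$-Lipschitz, and suppose $\mathcal W=\{w\in(h\mathbb Z)^q:\|w\|=\sigma\}$ is nonempty. Given $0<\mu_1\le\mu_2\le\dots\le a$ and positive numbers $\Lambda_j$, put $c_0=0$ and*
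$$c_j=\mu_j\Lambda_j+\frac{K^2j^2h^2}{2}\Big(\frac1{\mu_j}-\frac1a\Big).$$
*Then $A=\min_{w\in\mathcal W}\{f(Zw)+\sum_lc_{|w_l|/h}\}$ satisfies*
$$-a\log Ee^{-A/a}\ge T_{a,\sigma^2}f(0)-2aq\sum_{j\ge1}e^{-\Lambda_j}.$$

*Proof.* Let $w^{>j}$ be obtained from $w$ by setting to zero all entries of magnitude at most $jh$. For $\alpha\in\{w^{>j}:w\in\mathcal W\}$, define
$$A_j(\alpha)=\min_{w\in\mathcal W:\,w^{>j}=\alpha}\Big\{f(Zw)+\sum_{l:|w_l|\le jh}c_{|w_l|/h}\Big\},\qquad B(\alpha)=T_{a,\sigma^2-\|\alpha\|^2}f(Z\alpha).$$
Let $E_\alpha$ denote expectation conditional on the columns in the support of $\alpha$, and let $e_j=2aq\sum_{1\le l\le j}e^{-\Lambda_l}$. We prove by induction that
$$-\mu\log E_\alpha e^{-A_j(\alpha)/\mu}\ge B(\alpha)-e_j\qquad\text{for all }\mu\ge\mu_j.\tag{7}$$
For $j=0$ this holds for every $\mu>0$, since $A_0(\alpha)=f(Z\alpha)=B(\alpha)$.

Let $j\ge1$. The left side of (7) is nondecreasing in $\mu$ by Jensen's inequality, so it suffices to take $\mu=\mu_j$. We have
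$$A_j(\alpha)=\min_\nu\{k(\nu)c_j+A_{j-1}(\alpha+\nu)\}.$$
Here $\nu$ ranges over a set of vectors with entries in $\{0,\pm jh\}$ and support disjoint from that of $\alpha$, and $k(\nu)$ is the number of nonzero entries. Bound the exponential of minus the minimum by a sum, and use (7) for $j-1$. This gives
$$E_\alpha e^{-A_j(\alpha)/\mu_j}\le\sum_\nu e^{\{e_{j-1}-k(\nu)c_j\}/\mu_j}E_\alpha e^{-B(\alpha+\nu)/\mu_j}.$$
Under $E_\alpha$, the vector $Z\nu$ is $N(0,k(\nu)j^2h^2I_n)$. Lemma 1 and the semigroup property give
$$-\mu_j\log E_\alpha e^{-B(\alpha+\nu)/\mu_j}\ge B(\alpha)-k(\nu)(c_j-\mu_j\Lambda_j).$$
Hence
$$E_\alpha e^{-A_j(\alpha)/\mu_j}\le e^{\{e_{j-1}-B(\alpha)\}/\mu_j}\sum_\nu e^{-k(\nu)\Lambda_j}.$$
The last sum is at most $(1+2e^{-\Lambda_j})^q\le\exp(2qe^{-\Lambda_j})$. Since $\mu_j\le a$, this proves (7). Now take $j\ge\sigma/h$, $\alpha=0$ and $\mu=a$. □

**Lemma 3.** *Let $\psi\ge0$ be Lipschitz and put $\bar F_\psi(b,\sigma)=\inf_{\theta\ge0}F_\psi(b,\sigma,\theta)$. For any $R,\varepsilon>0$, w.h.p.*
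$$\frac1n\sum_i\psi(\eta_{b,i}+(Zw)_i)+P(w)\ge\bar F_\psi(b,\|w\|)-\varepsilon\qquad\text{for all }\|(b,w)\|\le R.$$

*Proof.* By (2) we may assume that $\rho$ is the MCP. The function $\bar F_\psi$ is Lipschitz. Let $C_0$ bound it on $\mathcal K=\{\|b\|\le R,\ 0\le\sigma\le R+1\}$. Only vectors with $P(w)\le C_0$ need to be considered.

*Regularization.* Put $K=\sqrt{na/\gamma}$ and
$$f_b(x)=\inf_{d\in\mathbb R^n}\Big\{\sum_i\psi(\eta_{b,i}+x_i+d_i)+K\|d\|\Big\}=\inf_{\theta\ge0}\Big\{\frac{na\theta}{2\gamma}+\sum_i\psi_\theta(\eta_{b,i}+x_i)\Big\}.$$
The equality follows from $K\|d\|=\inf_{\theta>0}\{\|d\|^2/(2\theta)+K^2\theta/2\}$. The function $f_b$ is $K$-Lipschitz and is at most $\sum_i\psi(\eta_{b,i}+x_i)$.

Let $\Theta=2\gamma C_0/a$. Since $\psi_\theta$ is nonnegative and decreases in $\theta$,
$$e^{-f_b(x)/a}\le e^{-nC_0/a}+e^{1/(2\gamma)}\sum_{\theta\in n^{-1}\mathbb Z\cap[0,\Theta+1]}e^{-n\theta/(2\gamma)}\prod_ie^{-\psi_\theta(\eta_{b,i}+x_i)/a}.$$
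At $x=\sigma g$, the expectation of each product over $g$ factorizes. The logarithm of the $i$th factor is Lipschitz in $(b,\sigma,\theta)$, with constant $O(1+|G_i|)$. The uniform law of large numbers therefore gives
$$T_{a,\sigma^2}f_b(0)\ge n\bar F_\psi(b,\sigma)-o_P(n)\quad\text{uniformly on }\mathcal K.\tag{8}$$

*Lattice vectors.* Fix a small $\delta>0$ and a finite $\delta$-net of $\{\|b\|\le R\}$. Conditionally on $(G_i,y_i)_{i\le n}$, apply Lemma 2 with
$$h=\delta^2\lambda,\qquad\mu_j=a\min\{1,jh/(\gamma\lambda)\},\qquad\Lambda_j=L+j\sqrt L.$$
Then $p\sum_je^{-\Lambda_j}=o(n)$. By (6), $c_j\le n\rho(jh)+aj\sqrt L$. For a lattice vector $\hat w$ with $\|\hat w\|\le R+1$, the terms $aj\sqrt L$ add up to at most $a\sqrt L\|\hat w\|^2/h^2=O(n/\sqrt L)$.

There are $O(n)$ possible values of $\|\hat w\|^2$. By Markov's inequality, $A$ falls $\sqrt n$ below the bound of Lemma 2 with probability at most $e^{-\sqrt n/a}$. A union bound and (8) now give
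$$f_{b'}(Z\hat w)+nP(\hat w)\ge n\bar F_\psi(b',\|\hat w\|)-o_P(n),\tag{9}$$
uniformly over these lattice vectors and over $b'$ in the net.

*Rounding.* Since $\log p=o(n)$, w.h.p. every column of $Z$ has squared norm at most $2n$. Fix such data and a vector $w$. Round each $w_l$ independently to one of its two neighbors in $h\mathbb Z$, without bias. Concavity gives $EP(\hat w)\le P(w)$. If $\delta^2\le\gamma$, then
$${\rm Var}(\hat w_l)\le h\min(|w_l|,h)\le2\delta^2\rho(|w_l|).$$
Consequently
$$E\Big[P(\hat w)+\delta^{-1}\big\{\|\hat w-w\|^2+n^{-1}\|Z(\hat w-w)\|^2\big\}\Big]\le P(w)+6\delta C_0.$$
Some outcome therefore has $P(\hat w)\le P(w)+6\delta C_0$, with both terms in braces at most $7\delta C_0$. For small $\delta$ it has $\|\hat w\|\le R+1$.

Apply (9) to this outcome and the net point nearest to $b$. The Lipschitz bounds give
$$n^{-1}f_b(Zw)+P(w)\ge\bar F_\psi(b,\|w\|)-C\sqrt\delta-o_P(1),$$
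uniformly in $(b,w)$, with $C$ independent of $\delta$. Take $\delta$ small. □

**Lemma 4.** *For every $\varepsilon>0$ there is $R$ such that w.h.p. $Q(\beta)\ge aH_P-\varepsilon$ for all $\|\beta\|\ge R$.*

*Proof.* Let $\psi(u)=\kappa(-u)_+$ with $\kappa=\min(1,\sqrt{a/\gamma})$, so that $\psi\le\varphi$. Scaling $(b,w)$ down to norm $R$ increases neither the $\psi$-loss nor the penalty. By Lemma 3, it suffices to bound $\bar F_\psi(Rb,R\sigma)$ from below for $\|b\|^2+\sigma^2=1$.

Since $\psi_\theta\ge\psi-\kappa^2\theta/2$, the infimum over $\theta$ is attained at zero. As $R\to\infty$, therefore, $\bar F_\psi(Rb,R\sigma)$ increases to
$$-aE\log\Pr(\eta_b+\sigma\xi\ge0\mid G,Y).$$
This limit is at least $aH_P$ if $\sigma>0$. It is infinite if $\sigma=0$, because then $\Pr(\eta_b<0)>0$. The increasing open sets $\{\bar F_\psi(Rb,R\sigma)>aH_P-\varepsilon/2\}$ thus cover a compact hemisphere, and one of them contains it. □

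We next record the effect of Add$(d,k,t)$ on null columns. The components of a column orthogonal to $d$ are independent of the selection. The component of a selected column along $d/\|d\|$ is the maximum of $\lfloor p/n\rfloor$ standard normal variables, and this maximum divided by $\sqrt{2L}$ tends to one in mean square. Adding and subtracting an independent normal component along $d$, we can write the change in the margins as
$$t\sqrt k\,g+tk\sqrt{2L}\,(1+\zeta)\,d/\|d\|.\tag{10}$$
Given the past, $g$ is $N(0,I_n)$ and $E\zeta^2=o(1)$, uniformly in $k$ and $d$. We shall use $O_P(n/L)$ groups out of at least $n/2$, so w.h.p. the groups are not exhausted.

**Lemma 5.** *Let $\psi\ge0$ be convex with $M$-Lipschitz derivative. Run step 2 with this $\psi$, from margins that are independent of the grouped columns and within $o_P(\sqrt n)$ of $(\eta_{b,i})_{i\le n}$. The number $k_{\rm tot}$ of added variables and the final margins satisfy*
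$$\frac{Lk_{\rm tot}}n+\frac1n\sum_i\psi(m_i)\le-E\log E_\xi e^{-\psi(\eta_b+\sigma\xi)}+\frac{M^2\sigma^4}J+o_P(1).$$

*Proof.* Convolution preserves log-concavity (Prékopa (1973)), so each $\Psi_j$ is convex. For $j\geq1$, $\Psi_j''$ is a tilted mean of $\psi''$ minus a variance. Hence every $\Psi_j'$ is $M$-Lipschitz.

Fix a scalar $m$, and let $d$ minimize $\Psi_j(m+d)+d^2/(2\tau)$. Then $\Psi_j'(m+d)=-d/\tau$, so
$$\Psi_j(m+d+\sqrt\tau\xi)=\Psi_j(m+d)-d\xi/\sqrt\tau+\mathcal R,\qquad0\le\mathcal R\le M\tau\xi^2/2.$$
Shift the Gaussian mean by $d$ in $e^{-\Psi_{j+1}(m)}=Ee^{-\Psi_j(m+\sqrt\tau\xi)}$. The linear term cancels, and
$$\Psi_{j+1}(m)=\Psi_j(m+d)+d^2/(2\tau)-\log Ee^{-\mathcal R}.$$
Since $E\mathcal R+\log Ee^{-\mathcal R}\le E\mathcal R^2/2\le M^2\tau^2$, we obtain
$$E\Psi_j(m+d+\sqrt\tau\xi)+d^2/(2\tau)\le\Psi_{j+1}(m)+M^2\tau^2.\tag{11}$$

In each round, $|d_i|\le C(1+|m_i|)$ and $\|d\|^2<2L\tau k\le\|d\|^2+2L\tau$. By (10) and induction, $\|m\|=O_P(\sqrt n)$, and the new margins are $m+d+\sqrt\tau g$ up to an error of norm $o_P(\sqrt n)$. Because $\Psi_j'$ grows at most linearly, this error changes $\sum_i\Psi_j$ by $o_P(n)$. The conditional variance of $\sum_i\Psi_j(m_i+d_i+\sqrt\tau g_i)$ is $O_P(n)$. So (11) gives
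$$\frac{Lk}n+\frac1n\sum_i\Psi_j(m_i^{\rm new})\le\frac1n\sum_i\Psi_{j+1}(m_i)+M^2\tau^2+o_P(1).$$
Sum over the $J$ rounds, and apply the law of large numbers to the initial margins. □

### Proof of Theorem 1

In (5), the choice $(b^*,0,0)$ gives $V(a)\le H$. The choice $(Rb,R,0)$ with $R\to\infty$ gives $V(a)\le aH_P$. Here dominated convergence applies because $E_\xi e^{-\varphi(R(\eta_b+\xi))/a}\ge2^{-1/a}\Phi(\eta_b)$. Lemma 3 with $\psi=\varphi$ and Lemma 4 now give $\inf Q\ge V(a)-o_P(1)$.

For the upper bound, fix $b$, $\sigma>0$ and $\theta>0$. Start from the margins $\eta_{b,i}$, at a penalty of $o(1)$, and form the groups from the remaining null variables. Each variable added in step 2 costs at most $aL/n$. By Lemma 5, after step 2,
$$P(\beta)+\frac1n\sum_i\varphi_\theta(m_i)\le F_\varphi(b,\sigma,\theta)-\frac{a\theta}{2\gamma}+O(1/J)+o_P(1).$$
In step 3 we have $|d_i|\le\theta$. By (10), the final margins are within $\theta\sqrt{n/(2J)}+o_P(\sqrt n)$ of $m+d$. The added penalty is at most
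$$\lambda kt=\sqrt{\frac a{\gamma n}}\,\|d\|\le\frac{\|d\|^2}{2\theta n}+\frac{a\theta}{2\gamma}.$$
The function $\varphi$ is 1-Lipschitz, and $\varphi(m_i+d_i)+d_i^2/(2\theta)=\varphi_\theta(m_i)$. Hence
$$Q(\tilde\beta)\le F_\varphi(b,\sigma,\theta)+O(J^{-1/2})+o_P(1).$$
By continuity of $F_\varphi$, this proves the limit.

It remains to check step 1 under (c). Gaussian integration by parts gives $E\hat u_j=2v\beta_j^*$. The variables $y_ix_{ij}$ are uniformly sub-Gaussian, so w.h.p. $\max_j|\hat u_j-2v\beta_j^*|\le C\sqrt{\log p/n}$. Thus w.h.p. $\hat S=S$, and if $r>0$ the vector $\hat u_S/\|\hat u_S\|$ is within $o_P(1)$ of $\beta_S^*/r$. On the event $\hat S=S$, the algorithm agrees with the version that is given $S$. The initial margins of that version meet the requirements of Lemma 5. □

**Lemma 6.** *(i) $V(a)=H$ if and only if $a\ge a_*$. (ii) $V(a)=aH_P$ for all sufficiently small $a$.*

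*Proof.* (i) We have $E\varphi'(\eta_{b^*})^2=E\varphi''(\eta_{b^*})=v$. Taylor expansion gives
$$F_\varphi(b^*,0,\theta)=H+\tfrac12\theta(a/\gamma-v)+o(\theta),\qquad F_\varphi(b^*,\sigma,0)=H+\tfrac12\sigma^2v(1-1/a)+o(\sigma^2).$$
So $V(a)<H$ if $a<a_*$.

Now let $a\ge a_*$, and fix $b$, $\sigma>0$ and $\theta>0$. Given $(G,Y)$, let $U$ have density proportional to $e^{-\varphi_\theta(Yu)/a}$ with respect to $N(b_0+b_1G,\sigma^2)$. Let $I$ be the mean Kullback–Leibler divergence of this law from that normal law. By the symmetry of $\xi$,
$$F_\varphi(b,\sigma,\theta)=a\theta/(2\gamma)+E\varphi_\theta(YU)+aI.$$
Let $W$ be the log-odds of $Y=1$ given $(G,U)$, and put $H'=E\varphi(YW)$. The reference normal law does not depend on $Y$. Hence $I$ is at least the conditional mutual information of $Y$ and $U$ given $G$, which equals $H-H'\ge0$.

Bounding $\varphi$ below by its tangent at $YW$ gives
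$$\varphi_\theta(YU)\ge\varphi(YW)+Y\varphi'(YW)(U-W)-\tfrac12\theta\varphi'(YW)^2.$$
The middle term has conditional mean zero given $(G,U)$. Moreover,
$$E\varphi'(YW)^2=E\,{\rm Var}(1\{Y=1\}\mid G,U)\le v.$$
Therefore
$$F_\varphi(b,\sigma,\theta)\ge H+\tfrac12\theta(a/\gamma-v)+(a-1)(H-H')\ge H.$$

(ii) Put $\Theta=2\gamma\log2$. If $\theta\ge\Theta$, then $F_\varphi\ge a\log2\ge aH_P$. The function $\varphi_\Theta$ is positive, continuous and at least $-u-\Theta/2$. So for any fixed $A$ and all small $a$, we have $\varphi_\theta(u)/a\ge(A-u)_+$ for all $u$ and all $\theta\le\Theta$. With $\mathcal E$ an independent standard exponential variable, this gives
$$F_\varphi(b,\sigma,\theta)/a\ge D_A(b,\sigma):=-E\log\Pr(\eta_b+\sigma\xi+\mathcal E\ge A\mid G,Y).$$
It suffices to find $A$ with $D_A\ge H_P$ everywhere.

Suppose instead that $D_A(b,\sigma)<H_P$ along a sequence with $A\to\infty$. By Fatou's lemma, $N=\|(b,\sigma)\|\to\infty$. If $\sigma/N\to0$ and $b/N\to\bar b$ along a subsequence, the conditional probability tends to zero on the event $\{\eta_{\bar b}<0\}$. That event has positive probability, which again contradicts Fatou's lemma. Hence $\sigma\to\infty$ and $b/\sigma$ is bounded.

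Put $\omega=\eta_b/\sigma$ and $\chi=(\log\Phi)'(\omega)$, so that $0<\chi\le1+|\omega|$. On $\{\chi\le\sigma/2\}$, and for $A\ge3$, log-concavity of $\Phi$ bounds the conditional probability by
$$\Phi(\omega)E_{\mathcal E}e^{\chi(\mathcal E-A)/\sigma}=\Phi(\omega)\frac{e^{-A\chi/\sigma}}{1-\chi/\sigma}\le\Phi(\omega)e^{-\chi/\sigma}.$$
Off that event, bound it by one. The variables $\omega$ are uniformly sub-Gaussian, $-\log\Phi(\omega)\le C(1+\omega^2)$, and $E\chi$ is bounded away from zero. Thus, for some $c'>0$,
$$D_A(b,\sigma)\ge H_P+c'/\sigma-O(e^{-c'\sigma^2}),$$
which eventually exceeds $H_P$. This is a contradiction. □

**Lemma 7.** *Let $f$ be Lipschitz, let $(x_i,y_i,\omega_i)$ be i.i.d. with $\omega_i\in[0,1]$, and put $\mathcal D=\{\beta:\|\beta\|\le R,\ \|\beta\|_1\le\delta\sqrt{n/L}\}$. For fixed $R$,*
$$E\sup_{\beta\in\mathcal D}\Big|\frac1n\sum_i\omega_if(y_ix_i^T\beta)-E\,\omega_1f(y_1x_1^T\beta)\Big|\le C_f\delta+o(1).$$

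*Proof.* We may assume $f(0)=0$. Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) bound the left side by $Cn^{-1/2}E\sup_{\mathcal D}|g^T\beta|$. Here $Eg_0^2=1$ and $g_1,\dots,g_p$ are standard normal. On $\mathcal D$,
$$|g^T\beta|\le R|g_0|+\sqrt{2L}\,\|\beta\|_1+R\Big\{\sum_{j\ge1}(|g_j|-\sqrt{2L})_+^2\Big\}^{1/2}.$$
The last sum has mean $p\cdot o(e^{-L})=o(n)$. □

We shall use Lemma 7 with the bound
$$\sum_{j\ge1}|\beta_j|\le\lambda^{-1}\big\{2P(\beta)+\|\beta\|\sqrt{2P(\beta)/\gamma}\big\}.\tag{12}$$
It holds because $\rho(t)\ge\lambda t/2$ for $t\le\gamma\lambda$, and at most $2P(\beta)/(\gamma\lambda^2)$ slopes exceed $\gamma\lambda$ in magnitude.

### Proof of Theorem 2

Write $Q_a$ and $P_a$ to show the dependence on $a$. Since $\rho_1$ is concave and nondecreasing,
$$\sqrt{a'/a}\,P_a\le P_{a'}\le(a'/a)P_a\qquad\text{for }a<a'.\tag{13}$$
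In particular,
$$Q_a/a\ge Q_{a'}/a'+(1/a-1/a')\ell.\tag{14}$$
By Theorem 1, $V(a)/a$ is nonincreasing. It is at most $\min(H/a,H_P)$. With Lemma 6(ii), this shows that $0<a_c\le H/H_P$, that $V(a)=aH_P$ for $a<a_c$, and that $V(a)<aH_P$ for $a>a_c$.

(i) Choose $a<a'<a_c$. Both $Q_a(\tilde\beta)/a$ and $\inf Q_{a'}/a'$ tend to $H_P$, so (14) gives $\ell(\tilde\beta)\to0$. Also, w.h.p. $P(\tilde\beta)\le1$. On the set $\{\|\beta\|\le R,\ P(\beta)\le1\}$, (12) and Lemma 7 show that $n^{-1}\sum_i|x_i^T\beta|$ is uniformly $O_P(1)$. By Jensen's inequality, $\ell$ is bounded away from zero in probability on that set. Hence $\Pr(\|\tilde\beta\|\le R)\to0$ for every $R$.

(ii) Here $V(a)<aH_P$. By Theorem 1 and Lemma 4, w.h.p. $Q$ exceeds its infimum by a fixed amount outside a fixed ball. The continuous function $Q$ attains its minimum on that ball.

(iii) By Lemma 6(i), $\ell(\tilde\beta)\le V(a)+o_P(1)$ with $V(a)<H$. By (13),
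$$H-o_P(1)\le Q_{a_*}(\tilde\beta)\le V(a)+o_P(1)+(a_*/a-1)P_a(\tilde\beta).$$
So $P_a(\tilde\beta)$ is bounded away from zero. Each variable contributes at most $aL/n$, and $s=o(n/L)$.

(iv) By (13),
$$H-o_P(1)\le Q_{a_*}(\tilde\beta)\le Q_a(\tilde\beta)-(1-\sqrt{a_*/a})P_a(\tilde\beta).$$
Since $Q_a(\tilde\beta)\to H$, we get $P_a(\tilde\beta)\to0$ and $\ell(\tilde\beta)\to H$. As in (ii), $\tilde\beta$ is bounded. By (12) and Lemma 7, the population loss at $\tilde\beta$ tends to $H$.

In the coordinates $(b,w)$, that loss is $E\varphi(\eta_b+\|w\|\xi)$. It is a continuous function of $(b,\|w\|)$ with unique minimizer $(b^*,0)$. Hence $\|\tilde\beta-\beta^*\|^2=\|b-b^*\|^2+\|w\|^2\to0$. □

### Proof of Theorem 3

Let $S_0=S\cup\{0\}$, and let $\beta'$ be supported on $S_0$ with $\|\beta'-\beta^*\|=o_P(1)$. Let $\varepsilon_n\to0$. We first show that, for a constant $v_0>0$,
$$\ell(\beta'+\Delta)-\ell(\beta')-\nabla\ell(\beta')^T\Delta\ge\tfrac12v_0\|\Delta_{S_0}\|^2+\tfrac12v\|\Delta_{S_0^c}\|^2-o_P(1)N^2,\tag{15}$$
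uniformly over $0<N\le\varepsilon_n$, $\|\Delta\|\le N$ and $\|\Delta\|_1\le\varepsilon_nN\sqrt{n/\log p}$.

We have $\varphi''(m+u)\ge e^{-|u|}\varphi''(m)$. So for any fixed $A$, the left side of (15) is at least
$$\frac{N^2e^{-AN}}{2n}\sum_i\varphi''(x_i^T\beta')\min\{(x_i^T\Delta/N)^2,A^2\}.$$
Replacing $\beta'$ by $\beta^*$ changes this by $o_P(N^2)$, since the design restricted to $S_0$ has operator norm $O_P(\sqrt n)$. Lemma 7 then replaces the average by its mean. The truncation error in that mean vanishes uniformly as $A\to\infty$. Finally, the matrix $E\{\varphi''(x^T\beta^*)xx^T\}$ is block diagonal. It equals $vI$ on $S_0^c$ and is at least $v_0I$ on $S_0$, where $v_0$ depends only on $b^*$. This proves (15).

The gradient $\nabla_{S_0}\ell(\beta^*)$ has norm $O_P(\sqrt{(s+1)/n})$. By (15) with $\beta'=\beta^*$ and convexity, $\beta^o$ exists w.h.p. and lies within $O_P(\sqrt{(s+1)/n})$ of $\beta^*$. By (c), $\min_{j\in S}|\beta_j^o|/\lambda\to\infty$ in probability.

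Given the responses and the columns in $S$, the derivatives $\nabla_j\ell(\beta^o)$, $j\notin S_0$, are independent centered normal variables with variance $(v+o_P(1))/n$. Hence
$$\max_{j\notin S_0}|\nabla_j\ell(\beta^o)|=(1+o_P(1))\lambda_0,\qquad\lambda_0=\sqrt{2v\log p/n}.\tag{16}$$
Note that $\lambda^2/\lambda_0^2=c/(\gamma v)$ and $\gamma\lambda^2/2=c\lambda_0^2/(2v)$.

(i) Suppose $Q(\beta)\le Q(\beta^o)$, so that $Q(\beta)\le H+o_P(1)$. Choose $a\in(a_*,c)$. Since $L\le\log p$, (13) gives $Q\ge Q_a+(1-\sqrt{a/c})P$. Thus $P(\beta)=o_P(1)$, and $\beta$ is an approximate minimizer of $Q_a$. It is consistent by Theorem 2(iv).

Put $\Delta=\beta-\beta^o$, $P_0=\sum_{j\notin S_0}\rho(|\beta_j|)$ and $N^2=\|\Delta\|^2+P_0=o_P(1)$. By (12) applied to $\Delta_{S_0^c}$, we have $\|\Delta\|_1\le\sqrt{s+1}\,N+CN^2/\lambda$. So (15) applies with $\beta'=\beta^o$.

For $j\in S$, the penalty decreases only if $|\beta_j|<\gamma\lambda$. In that case the decrease is at most $\gamma\lambda^2/2=o_P(1)\Delta_j^2$, uniformly in $j$.

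For the null variables, choose $\delta>0$ so small that $\lambda_1=(1+\delta)\lambda_0$ and $v_1=(1-\delta)v$ satisfy
$$(1-\delta)\lambda\ge\lambda_1,\qquad(1-\delta)\gamma\lambda^2/2\ge\lambda_1^2/(2v_1).$$
The MCP is nondecreasing in its slope at fixed height, and in its height at fixed slope. Therefore $(1-\delta)\rho(t)\ge\lambda_1t-v_1t^2/2$ for all $t\ge0$. Combining this with (15) and (16) gives
$$Q(\beta)-Q(\beta^o)\ge\tfrac12v_0\|\Delta_{S_0}\|^2+\tfrac12\delta v\|\Delta_{S_0^c}\|^2+\delta P_0-o_P(1)N^2.$$
W.h.p. this forces $N=0$.

(ii) Since $c>\gamma v$, (16) gives $|\nabla_j\ell(\beta^o)|<\lambda$ for every null $j$. The penalty on $S$ is locally constant, and $\ell$ is convex and strictly convex on $S_0$. So $\beta^o$ is a strict local minimizer.

Now move the coordinate that attains (16) by $t=\lambda_0/v$ in the descent direction. Since $\varphi''(m+u)\le\varphi''(m)+\min(|u|,1)$, the second derivative along this segment is at most
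$$\frac1n\sum_i\{\varphi''(x_i^T\beta^o)+\min(t|x_{ij}|,1)\}x_{ij}^2.$$
By Bernstein's inequality and $\log p=o(n)$, this is $v+o_P(1)$ uniformly over null $j$. The loss therefore falls by at least $(1-o_P(1))\log p/n$. The penalty rises by at most $c\log p/n$, and $c<1$.

(iii) By (16), some null $j$ has $|\nabla_j\ell(\beta^o)|>\lambda$. Since $\rho(t)\le\lambda t$, a small move in that coordinate decreases $Q$. □

### Proof of Theorem 4

If $\beta$ separates the data with $k$ nonzero slopes, then $Q(N\beta)\to kaL/n$ as $N\to\infty$. Lemma 4 gives $k_nL/n\ge H_P-o_P(1)$.

For the upper bound, fix $0<\varepsilon<1/2$. Choose $b$ and $h>0$ with $-E\log\Phi(\eta_b-h)\le H_P+\varepsilon$. Run step 2 from the margins $\eta_{b,i}$, with $\sigma=1$ and $\psi(u)=A(h-u)_+^2$. The constant $A$ is chosen below, and $J$ is then taken large. Since $e^{-\psi(u)}\ge1\{u\ge h\}$, Lemma 5 gives
$$Lk_{\rm tot}/n+AD_0\le H_P+2\varepsilon+o_P(1),\qquad D_0=n^{-1}\sum_i(h-m_i)_+^2.$$
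In particular, w.h.p. $D_0\le2/A$.

We remove the remaining violations in rounds of decreasing size, as Kim and Roche (1998) did for the binary perceptron. In round $j=0,1,\dots$, put
$$h_j=h(1+2^{-j})/2,\qquad d_i=(h_j-m_i)_+,\qquad D_j=\|d\|^2/n.$$
Apply Add$(d,k,t)$ with $k=\lceil\varepsilon2^{-j-1}n/L\rceil$ and $t=\|d\|/(k\sqrt{2L})$. By (10), the new margins are $m+(1+\zeta)d+\varsigma g$, where $\varsigma^2\le2^jD_j/\varepsilon$.

We have $m_i+d_i\ge h_j$ and $h_j-h_{j+1}=h2^{-j-2}$. Using $(x-z)_+\le x^2/(4z)$ for $z>0$, the next value of $d_i$ is at most
$$|\zeta|d_i+(\varsigma|g_i|-h2^{-j-2})_+\le|\zeta|d_i+4^jD_jg_i^2/(\varepsilon h).$$
Hence, uniformly in $j$,
$$E(D_{j+1}\mid\text{past})\le o(1)D_j+6\cdot16^jD_j^2/(\varepsilon h)^2.$$
Put $\delta_0=(\varepsilon h)^2/384$. For large $n$, the right side is at most $D_j/32$ whenever $32^jD_j\le\delta_0$. So $32^jD_j$, stopped when it first exceeds $\delta_0$, is a nonnegative supermartingale. By the maximal inequality, it exceeds $\delta_0$ with probability at most $2/(A\delta_0)+o(1)$. Choose $A$ so that $2/(A\delta_0)\le\varepsilon/2$.

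Outside this event, after $\lceil\log n\rceil$ rounds we have $\|d\|^2\le\delta_0<h^2/4$. Since $h_j>h/2$, all margins are then positive. These rounds add at most $\varepsilon n/L+\lceil\log n\rceil$ variables. By (b), the separating vector has at most $(H_P+3\varepsilon+o_P(1))n/L$ nonzero slopes in total.

Since $\varepsilon$ is arbitrary, this proves the limit. Under (c), step 1 supplies the initial margins, as in the proof of Theorem 1, which proves the algorithmic statement. □
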